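# Lower Bounds for Gradient Estimation by Agents That May Leave Their Policy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the number of steps needed to estimate the average reward gradient of a partially observable Markov decision process (POMDP) to accuracy $\epsilon$ in every coordinate. We take the worst case over problems with $N$ states, $d$ policy parameters, bounded rewards and scores, and mixing time $\tau$, where $N$, $\tau$ and $1/\epsilon$ exceed absolute constants. All orders below ignore logarithmic factors. An agent that follows its policy, as GPOMDP does, needs $\tau^2/\epsilon^2$ steps. We show that finite differences, taken one coordinate at a time, need only $dN^2\tau/\epsilon^2$. Our main result is that, for $\tau\ge dN^3$, no adaptive choice of controls improves on this by more than a factor $N^{o(1)}$. For $\tau\le N^2+d$, leaving the policy does not help. If the state is revealed, the optimal order is $\tau\min(\tau,N^2)/\epsilon^2$.

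## 1 INTRODUCTION

Gradient methods for reinforcement learning adjust a policy using an estimate of how its parameters affect the reward. We consider the cost of one such estimate when the environment is a POMDP with finite sets of states, observations and controls.

In state $X_t=i$, the agent receives the reward $R_t=r(i)$ and an observation $Y_t$ drawn from a distribution $\nu(i)$. It chooses a control $U_t$, and the state moves to $i'$ with probability $p_{ii'}(U_t)$. A policy with parameters $\theta\in\mathbb R^d$ chooses $u$ with probability $\mu_u(\theta,Y_t)$. We want the gradient $\nabla\eta$ of its long-term average reward $\eta$.

Williams' REINFORCE [20] and the regenerative methods of Marbach and Tsitsiklis [14] correlate rewards with the *scores* $\nabla\mu/\mu$ of earlier controls. GPOMDP [6] does so without access to a recurrent state. Bartlett and Baxter [5] bounded its estimation error by about $\tau_{\rm alg}\sqrt{\tau/n}$ after $n$ steps, and its approximation error by a model-dependent multiple of $\tau^*/\tau_{\rm alg}$. Here $\tau$ and $\tau^*$ are mixing times and $\tau_{\rm alg}$ is the algorithm's time constant. Balancing these gives $n$ of order $\tau(\tau^*)^2/\epsilon^4$. We ask how far this can be improved by any method, including methods that experiment with the controls.

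Later work has reduced the variance of GPOMDP [10] and, for observed states, analysed gradient estimates using mixing and hitting times [4]. There are lower bounds for policy optimization from independent trajectories [8, 16], for tabular critics [2], and for off-policy evaluation in POMDPs [11]. Closest to our question, Vemula, Sun and Bagnell [19] compare algorithms that perturb parameters with algorithms that perturb actions. In their finite-horizon analysis, the former pay for dimension and the latter for horizon. Hu and Wager [12] study experiments that compare two treatments in a mixing environment. These results do not determine the cost of gradient estimation over all adaptive experiments.

We obtain the following worst-case orders, up to logarithmic factors. They assume bounded rewards and scores, $N\ge24$, $\tau\ge600$ and $\epsilon\le1/200$.

| Agent | Range | Steps |
|---|---|---|
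| Follows the policy | all | $\tau^2/\epsilon^2$ |
| Chooses any controls | $\tau\ge dN^3$ | $dN^{2-o(1)}\tau/\epsilon^2$ |
| Chooses any controls | $\tau\le N^2+d$ | $\tau^2/\epsilon^2$ |
| Chooses any controls | $d$ or $N$ bounded | $\tau\min(\tau,dN^2)/\epsilon^2$ |
| Sees the state, with or without a choice of controls | all | $\tau\min(\tau,N^2)/\epsilon^2$ |

The first row is the baseline for comparison, and the second is the main result. In small, slowly mixing POMDPs, every algorithm that follows the policy is worse than finite differences by a factor of order $\tau$. Moreover, when $\tau\ge dN^3$, neither simultaneous perturbation [18] nor any adaptive design substantially improves the worst case of treating the coordinates separately. When $d$ and $N$ are both large and $N^2+d<\tau<dN^3$, our bounds for agents that choose their controls do not in general match.

Section 2 gives the assumptions and two averaging lemmas. Section 3 proves the upper bounds. Section 4 introduces a family of POMDPs that yields all the lower bounds, and Section 5 uses it to prove the main result.

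## 2 ASSUMPTIONS AND PRELIMINARY RESULTS

Fix $\theta$, and let $P$ be the transition matrix of the state under the policy. Our assumptions concern only this value of $\theta$.

**Assumption 1.** *There are at most $N$ states, and $|r(i)|\le1$. The probabilities $\mu_u(\theta,y)$ are positive and differentiable, and the score $\psi(y,u)=\nabla\mu_u(\theta,y)/\mu_u(\theta,y)$ satisfies $\|\psi(y,u)\|_\infty\le1$.*

**Assumption 2.** *$P$ is irreducible, with stationary distribution $\pi$. For a positive integer $\tau$, every row of $P^t$ is within total variation distance $e^{-\lfloor t/\tau\rfloor}$ of $\pi$, for all $t\ge0$.*

We normalize total variation to lie in $[0,1]$, so it is half the distance used in [5]. For scores bounded by $B$ and rewards by $C$, replace $\epsilon$ by $\epsilon/(BC)$ throughout.

**Definition 3.** *An agent knows the policy, $\theta$, $N$, $\tau$ and $\epsilon$. It sees the observations, controls and rewards along one path of $n$ steps, and returns $\Delta\in\mathbb R^d$. It* succeeds *if*
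$$\Pr(\|\Delta-\nabla\eta\|_\infty\le\epsilon)\ge2/3$$
*for every POMDP satisfying Assumptions 1 and 2 and every start state. The least $n$ for which every policy with $d$ parameters has a successful agent is denoted by*

- *$n_{\rm on}$, if the controls must be drawn from the policy;*
- *$n_{\rm exp}$, if they may be any randomized function of the history;*
- *$n_{\rm state}$, if they are drawn from the policy and the agent also sees $X_t$;*
- *$n_{\rm both}$, if they are unrestricted and the agent sees $X_t$.*

Both $n_{\rm exp}$ and $n_{\rm state}$ lie between $n_{\rm both}$ and $n_{\rm on}$. Throughout, $N\ge24$, $\tau\ge600$ and $\epsilon\le1/200$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $\|G\|_{\rm rms}=(\mathbf EG^2)^{1/2}$.

When a coordinate $j$ is fixed, write $\psi_t=\psi_j(Y_t,U_t)$ and $D=\partial_jP$. The $\psi_t$ are martingale differences, and
$$D_{ii'}=\mathbf E\big[\psi_0 1\{X_1=i'\}\mid X_0=i\big].$$
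Hence $|D_{ii'}|\le P_{ii'}$ and $D\mathbf 1=0$. The vector $h=\sum_{t\ge0}(P^tr-\eta\mathbf1)$ satisfies $\|h\|_\infty\le4\tau$ and $h-Ph=r-\eta\mathbf 1$. Differentiating $\pi'P=\pi'$ and multiplying by $h$ gives the standard formula
$$\partial_j\eta=\pi'Dh=\sum_{t\ge0}\pi'DP^tr.\tag{1}$$

**Lemma 4.** *Suppose that, given the past, $(G_b,S_{b+1})$ is drawn from a fixed kernel depending only on $S_b$, and that $\mathbf E[G_b^2\mid S_b]\le v^2$. Suppose that, from every start, the law of $S_b$ is within $(3/4)^b$ of stationarity. If $g$ is the stationary mean of $G_b$, then from every start*
$$\Big\|\frac1m\sum_{b<m}G_b-g\Big\|_{\rm rms}\le\frac{6v}{\sqrt m}.$$

*Proof.* We have $\|G_b-g\|_{\rm rms}\le2v$. For $b'>b$, the conditional mean of $G_{b'}-g$ given everything up to $(G_b,S_{b+1})$ has magnitude at most $2v(3/4)^{b'-b-1}$. So the centered sum has second moment at most $4v^2m(1+2\cdot4)$. □

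**Lemma 5.** *Suppose a procedure has rms error at most $\epsilon/3$ in each coordinate, from every start state. Then the coordinatewise median of $O(\ln 2d)$ consecutive runs has $\ell_\infty$ error at most $\epsilon$ with probability at least $5/6$.*

*Proof.* Given the earlier runs, each run errs by more than $\epsilon$ in a given coordinate with probability at most $1/9$. Compare with a binomial variable and take a union bound. □

## 3 UPPER BOUNDS

The baseline is REINFORCE, applied to the final reward of a block.

**Proposition 6.** $n_{\rm on}=O\big(\tau^2\epsilon^{-2}\ln^2(\tau/\epsilon)\ln 2d\big)$.

*Proof.* Use blocks of length $H=\tau\lceil\ln(24\tau/\epsilon)\rceil$, and in each compute $G=R_H\sum_{s<H}\psi_s$. From every start, $\mathbf EG^2\le H$. The stationary mean of $G$ is the sum of the first $H$ terms of (1), and the remaining terms have total magnitude at most $4\tau e^{-H/\tau}\le\epsilon/6$. Apply Lemma 4 with $O(H/\epsilon^2)$ blocks, and then Lemma 5. □

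When the state is visible, each state can serve as the recurrent state for the controls chosen there. Algorithm 1 implements this with an undiscounted version of the replacing traces of Singh and Sutton [17].

> **Algorithm 1** (replacing traces).
> 1. Set $a(i)=0\in\mathbb R^d$ for every state $i$.
> 2. For $t=0,\dots,n-1$, set $z_t=\sum_{i\ne X_t}a(i)$, draw $U_t$ from the policy, and overwrite $a(X_t)$ with $\psi(Y_t,U_t)$.
> 3. Return $\Delta=\frac1n\sum_{t<n}(R_t-\bar R)z_t$, where $\bar R=\frac1n\sum_{t<n}R_t$.

**Theorem 7.** *If $n$ is a multiple of $\tau$, then from every start state Algorithm 1 satisfies $\|\Delta_j-\partial_j\eta\|_{\rm rms}\le116N\sqrt{\tau/n}$. Hence*
$$n_{\rm state}=O(N^2\tau\epsilon^{-2}\ln2d).$$

*Proof.* Work in coordinate $j$, so that $|z_t|\le N$. The martingale differences $\xi_t=h(X_{t+1})-Ph(X_t)$ satisfy
$$R_t-\eta=h(X_t)-h(X_{t+1})+\xi_t.$$
Since $|h-Ph|\le2$ and $|h|\le4\tau$,
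$$\mathbf E\sum_{t<n}\xi_t^2=\mathbf E\big[h(X_n)^2-h(X_0)^2\big]+\mathbf E\sum_{t<n}\big(h^2-(Ph)^2\big)(X_t)\le32n\tau.$$

Let $s^+$ be the first return to $X_s$ after time $s$, capped at $n$. For $t<n$, the score $\psi_s$ appears in $z_t$ exactly when $s<t<s^+$. Thus
$$\sum_{t<n}z_t\big(h(X_t)-h(X_{t+1})\big)=\sum_{s<n}\psi_s\big(h(X_{s+1})-h(X_{s^+})\big).$$
We have $X_{s^+}=X_s$ for all but at most $N$ values of $s$. So, with $G^{(n)}=\sum_{s<n}\psi_s(h(X_{s+1})-h(X_s))$,
$$\Big\|\sum_{t<n}(R_t-\eta)z_t-G^{(n)}\Big\|_{\rm rms}\le8N\tau+N\sqrt{32n\tau}\le14N\sqrt{n\tau}.\tag{2}$$

Taking $n=\tau$ in (2) shows that $\|G^{(\tau)}\|_{\rm rms}\le16N\tau$ from every start. By (1), its stationary mean is $\tau\partial_j\eta$. Lemma 4, applied to blocks of length $\tau$, now gives
$$\|G^{(n)}/n-\partial_j\eta\|_{\rm rms}\le96N\sqrt{\tau/n},\qquad\|\bar R-\eta\|_{\rm rms}\le6\sqrt{\tau/n}.$$
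Combining these with (2) and $|z_t|\le N$ proves the first claim. Lemma 5 gives the second. □

An agent that cannot see the state can instead run the tilted policy $\mu_u(\theta,y)(1+z\psi_j(y,u))$, which need not belong to the parameterized class. Its transition matrix is $P+zD$, and its average reward $\eta_j(z)$ satisfies $\eta_j'(0)=\partial_j\eta$.

> **Algorithm 2** (finite differences in coordinate $j$). Given integers $q,m$, put $s=1/(8Nq)$ and $\omega=1/(8\tau)$.
> 1. For each $z\in\{\pm s,\dots,\pm qs\}$, run the tilted policy for $m$ epochs. The epochs have independent lengths, equal to $t\ge0$ with probability $\omega(1-\omega)^t$. Let $\hat\eta(z)$ be the mean of the rewards at their starts.
> 2. Return $\sum_{i=1}^qc_i\big(\hat\eta(is)-\hat\eta(-is)\big)$, where
> $$c_i=\frac{(-1)^{i+1}(q!)^2}{is\,(q-i)!\,(q+i)!}.$$

**Theorem 8.** $n_{\rm exp}=O\big(dN^2\tau\epsilon^{-2}\ln^4(N/\epsilon)\ln2d\big)$.

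Notice that we have assumed nothing about the mixing of the tilted policies. The proof uses a complex form of O'Cinneide's perturbation bound [15].

**Lemma 9.** *Let $Q$ be an irreducible stochastic matrix on at most $N$ states, and let $E$ be real, with $E\mathbf1=0$ and $|E_{ii'}|\le Q_{ii'}$. The stationary distribution $\pi_z$ of $Q+zE$ extends analytically to the complex disc $|z|\le1/(4N)$, where $\pi_0(i)/2\le|\pi_z(i)|\le2\pi_0(i)$.*

*Proof.* The Markov chain tree theorem [1] states that $\pi_z(i)$ is proportional to the sum, over spanning trees directed towards $i$, of the product of the transition probabilities of their edges. On the disc, each product differs from its value at zero by at most a fraction $e^{1/4}-1<1/3$. The same then holds for the numerator and denominator of $\pi_z(i)$. □

*Proof (of Theorem 8).* Let $K_z=\omega\sum_t(1-\omega)^t(P+zD)^t$ be the transition matrix of an epoch. Each row of $K_0$ is within $2\tau\omega=1/4$ of $\pi$, so any two rows have common mass at least $1/2$.

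Row $i$ of $K_z$ is the stationary distribution of the chain that jumps to $i$ with probability $\omega$ and otherwise follows $P+zD$. Lemma 9 therefore gives $K_z\ge K_0/2$ entrywise, so $K_z$ contracts total variation by a factor $3/4$. It has the same stationary distribution as $P+zD$, and Lemma 4 gives $\|\hat\eta(z)-\eta_j(z)\|_{\rm rms}\le6/\sqrt m$.

Lemma 9 also shows that $\eta_j$ is analytic and bounded by 2 on $|z|\le1/(4N)$. By the residue theorem,
$$\eta_j'(0)-\sum_{i=1}^qc_i\big(\eta_j(is)-\eta_j(-is)\big)=\frac1{2\pi\mathrm i}\oint_{|z|=1/(4N)}\frac{\eta_j(z)}{z^2}\prod_{i=1}^q\frac{(is)^2}{(is)^2-z^2}\,dz,$$
where $\mathrm i=\sqrt{-1}$. Each factor in the product has magnitude at most $1/3$, and $|c_i|\le1/(is)$. So the rms error of Algorithm 2 is at most
$$8N3^{-q}+96Nq(1+\ln q)/\sqrt m.$$

This is at most $\epsilon/3$ for some $q=O(\ln(N/\epsilon))$ and $m=O(N^2q^3/\epsilon^2)$. One run takes at most $16qm\tau$ steps in expectation. Run it for each coordinate and apply Lemma 5. Stopping at six times the expected total length adds at most $1/6$ to the failure probability. □

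## 4 LOWER BOUNDS

**Theorem 10.**
$$n_{\rm both}=\Omega\Big(\frac{\tau\min(\tau,N^2)}{\epsilon^2}\Big),\qquad n_{\rm exp}=\Omega\Big(\frac{\tau\min(\tau,N^2+d)}{\epsilon^2}\Big),\qquad n_{\rm on}=\Omega\Big(\frac{\tau^2}{\epsilon^2}\Big).$$

In our examples, the controls turn a hidden pointer on a circle, and the pointer occasionally sets the bias of the reward. A walk on $\ell$ points of the circle can rotate its mean about $\ell$ times faster than it shrinks it, as in the extremal stochastic matrices of Dmitriev and Dynkin [9]. This makes the gradient large.

**The policy.** The controls are $\pm1$, and each observation has a feature vector $f(y)\in\{\pm1\}^d$. Take
$$\mu_u(\theta,y)=\tfrac12\big(1+u\tanh(\theta'f(y))\big),\qquad\theta=0,$$
so that $\psi(y,u)=uf(y)$. Write $\mathbf E_y$ for the uniform average over observations.

**The parameters.** Let $\alpha=6/\tau$, let $\ell\ge4$ be an integer, and put $\lambda=\alpha\ell/4$ and $\zeta=e^{2\pi\mathrm i/\ell}$. Choose a coordinate $j$ and a bias $\gamma\in[0,1/3]$.

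We also allow an auxiliary variable $\sigma$ in a finite set $\Sigma$, and real functions $W_\sigma(y)$ with $|W_\sigma(y)|\le\bar W(y)$. These are needed only in Section 5. We require
$$6\ell|\Sigma|\le N,\qquad\alpha\ell^2\le4,\qquad\mathbf E_y\bar W\le\lambda/4,\qquad\max_y\bar W\le1/(2\ell).\tag{3}$$
Define
$$\delta_\sigma(y)=\lambda f_j(y)+W_\sigma(y),\qquad\bar\delta(y)=\lambda+\bar W(y),\qquad\rho(y)=e^{-4\bar\delta(y)/\ell}.$$
For each $\sigma$, choose a joint law of $(Y,V)$ in which $Y$ is uniform, $V\in\{-1,0,1\}$, and
$$\mathbf E[\zeta^V\mid Y=y]=\rho(y)e^{\mathrm i\delta_\sigma(y)}.\tag{4}$$

**The POMDP.** The state is $(Z,R,\sigma,V)$, where the pointer $Z$ is a power of $\zeta$ and $R\in\{\pm1\}$ is the reward. The observation is drawn from the conditional law of $Y$ given $(\sigma,V)$. There are two kinds of transition.

- With probability $\alpha$, the step is a *read*. The reward becomes a random sign with mean $\gamma\operatorname{Im}Z$. Then $Z$ is reset to 1, and $\sigma$ is redrawn uniformly.
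- Otherwise $R$ is unchanged, $Z$ is multiplied by $\zeta^{UV}$, and $\sigma$ moves according to a fixed Markov kernel.

In both cases $V$ is then redrawn from its marginal law given the new $\sigma$. We start with $Z=R=1$ and freshly drawn $(\sigma,V)$, and discard unreachable states.

A *cycle* consists of $T\ge0$ ordinary steps followed by a read, so $\Pr(T=t)=\alpha(1-\alpha)^t$. Each observation is uniform and independent of the past and of $(Z,R,\sigma)$. We may therefore regard $V$ as drawn after $Y$, according to (4).

**Lemma 11.** *Under (3), this POMDP exists, satisfies Assumptions 1 and 2, and has $\partial_j\eta\ge\gamma\ell/80$. If $\gamma=0$, then $\nabla\eta=0$.*

*Proof.* For (4), the point $\rho e^{\mathrm i\delta}$ must lie in the triangle with vertices $1,\zeta,\zeta^{-1}$. By (3), $|\delta|\le\bar\delta\le3/(2\ell)$. Since $\tan(\pi/\ell)\le4/\ell$,
$$\rho\cos(\pi/\ell\pm\delta)\le\rho\,(1+4|\delta|/\ell)\cos(\pi/\ell)\le\cos(\pi/\ell).$$
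Also,
$$1-\rho\cos\delta\le4\bar\delta/\ell+\bar\delta^2/2\le8/\ell^2\le1-\cos(2\pi/\ell).\tag{5}$$
These are the three inequalities that define the triangle.

There are at most $6\ell|\Sigma|$ states, and reads make the chain irreducible. Two copies driven by common randomness agree after two reads. The second read has mean time $\tau/3$, so $\tau$ steps contain two reads with probability at least $2/3$. This gives Assumption 2.

Under the policy with parameters $\theta$, the average reward is the mean sign drawn at the end of a cycle:
$$\eta=\gamma\operatorname{Im}\mathbf E\prod_{s=1}^T\chi_{\sigma_s}(\theta),\qquad\chi_\sigma(\theta)=\mathbf E_y\,\rho\big(\cos\delta_\sigma+\mathrm i\tanh(\theta'f)\sin\delta_\sigma\big).$$
Here $\mathbf E_y\bar\delta\le5\lambda/4$, and so $\mathbf E_y\bar\delta^2\le\alpha/2$. The first inequality of (5) shows that $\chi_\sigma(0)$ and $\mathbf E_y\rho\cos W_\sigma$ are both at least $1-2\alpha$. Consequently,
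$$\frac{\partial_j\chi_\sigma(0)}{\mathrm i}=\mathbf E_y\,\rho\big(\sin\lambda\cos W_\sigma+f_j\cos\lambda\sin W_\sigma\big)\ge(1-2\alpha)\sin\lambda-\frac\lambda4\ge\frac\lambda2.$$
The derivative of the product is bounded by $T$, so we may differentiate under the expectation to obtain
$$\partial_j\eta\ge\frac{\gamma\lambda}2\,\mathbf E\big[T(1-2\alpha)^{T-1}\big]\ge\frac{\gamma\lambda}2\cdot\frac{\alpha(1-\alpha)}{(3\alpha)^2}\ge\frac{\gamma\ell}{80}.\qquad\square$$

From now on we tell the agent, after each step, whether it was a read. This can only help it. If the state is hidden, the data in a cycle reveal nothing about the path of $\sigma$ beyond the cycle's length. Hence, for any rule for choosing controls, the conditional mean of $\operatorname{Im}Z$ at the read, given the preceding data, is
$$A=\operatorname{Im}\mathbf E_\sigma\prod_{s=1}^T\rho(Y_s)e^{\mathrm iU_s\delta_{\sigma_s}(Y_s)}.\tag{6}$$
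The expectation is over the path of $\sigma$ given $T$, with the data held fixed.

When $\gamma=0$, the law $\mathbf P_0$ of these data does not depend on $(j,W,\bar W)$. We average relative entropies under this common law, as in the bandit lower bound of [3].

**Lemma 12.** *Let $(j,W,\bar W)$ be random and satisfy (3). Consider agents of one of the two types that do not see the state. Suppose that, for every such agent and every history before a cycle, the mean of $A^2$ under $\mathbf P_0$ and an independent choice of $(j,W,\bar W)$ is at most $I$. Then a successful agent of that type needs*
$$n=\Omega\big(\tau\ell^2/(I\epsilon^2)\big).$$
*Whenever (3) holds, the same bound with $I=1$ applies to $n_{\rm both}$.*

*Proof.* Take $\gamma=240\epsilon/\ell\le1/3$, so that $\partial_j\eta\ge3\epsilon$. Let $\mathbf P_1$ be the law of the data for a fixed $(j,W,\bar W)$. The event $\|\Delta\|_\infty\le\epsilon$ has probability at least $2/3$ under $\mathbf P_0$ and at most $1/3$ under $\mathbf P_1$. Pinsker's inequality gives $\mathrm{KL}(\mathbf P_0\|\mathbf P_1)\ge2/9$.

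In the chain rule for relative entropy, only the signs drawn at reads contribute. Each contributes $-\frac12\ln(1-\gamma^2A^2)\le\gamma^2A^2$. Complete the last cycle by following the policy after time $n$. The expected number of cycles begun before time $n$ is at most $1+\alpha n$. Averaging over $(j,W,\bar W)$, and using $|A|\le1$,
$$2/9\le\gamma^2(1+\alpha n)\min(I,1)\le1/9+\alpha n\gamma^2I.$$

If the state is visible, fix $(j,W,\bar W)$ under both hypotheses. The same argument applies with $\operatorname{Im}Z$ in place of $A$. □

*Proof (of Theorem 10).* Let $|\Sigma|=1$ and $W=\bar W=0$. Let the observations be $\{\pm1\}^d$, with $f(y)=y$. Taking $\ell=\lfloor\min(N/6,2/\sqrt\alpha)\rfloor$ in Lemma 12 gives the bound on $n_{\rm both}$.

Now take $\ell=4$ and $j$ uniform. By (6), the average of $A^2$ over $j$ is at most
$$\frac{\alpha^2}d\Big\|\sum_{s=1}^TU_sY_s\Big\|_2^2.$$
Condition on $T$, and let $v_s$ be the conditional mean of $U_sY_s$ given the data before $Y_s$. The coordinates of $Y_s$ are orthonormal, so Bessel's inequality gives $\|v_s\|_2\le1$. (This step is familiar from statistical query lower bounds [7].)

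The martingale differences $U_sY_s-v_s$ have mean squared norm at most $d$. So we may take
$$I=\frac{\alpha^2}d\big(2\,\mathbf ET^2+2d\,\mathbf ET\big)\le\frac4d+2\alpha.$$
Thus $n_{\rm exp}=\Omega(\tau\min(\tau,d)/\epsilon^2)$. Together with $n_{\rm exp}\ge n_{\rm both}$, this proves the second claim. An agent that follows the policy has $v_s=0$, and then $I=\alpha$ suffices. □

## 5 OPTIMALITY OF FINITE DIFFERENCES

Theorem 10 contains the sum $N^2+d$, whereas Theorem 8 contains the product. We now show that, under slow mixing, the product is essentially correct.

**Theorem 13.** *There is an absolute constant $c$ such that, if $\tau\ge dN^3$, then*
$$n_{\rm exp}\ge\frac{dN^2\tau}{\epsilon^2}\cdot\frac{e^{-c\sqrt{\ln N}}}{\ln^3(2d)}.$$

A large circle alone does not give this bound, because a large simultaneous perturbation tests many coordinates at once. We use $W$ to make such perturbations erase the signal. Random Cauchy weights measure the $\ell_1$ size of the perturbation, as in Indyk's sketch [13], and turn the pointer by a comparable angle in a hidden direction. The agent could concentrate its perturbation in a short burst, so the hidden directions are redrawn on several time scales.

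We first choose features for which an informative perturbation must have large $\ell_1$ or $\ell_\infty$ norm.

**Lemma 14.** *Let $L=\ln(16M)$. There are $f(1),\dots,f(M)\in\{\pm1\}^d$ such that, for all $F\in\mathbb R^M$,*
$$\Big\|\sum_yF(y)f(y)\Big\|_2^2\le4L\max\big(\|F\|_1,\,d\|F\|_\infty\big)^2.$$

*Proof.* By homogeneity and convexity, it suffices to prove the bound $4Ld^2$ at the extreme points of $\{\|F\|_\infty\le1,\ \|F\|_1\le d\}$. These have entries in $\{0,\pm1\}$, at most $d$ of them nonzero. There are at most $(2M+1)^d$ such vectors.

Choose the features independently and uniformly. For each such $F$, the $d$ coordinates $S$ of the sum are independent and satisfy the sub-Gaussian bound $\mathbf Ee^{S^2/(4d)}\le\sqrt2$. So the required bound fails with probability at most $2^{d/2}e^{-dL}<(2M+1)^{-d}$. □

**The auxiliary process.** Put
$$k=\lfloor\sqrt{\log_2N}\rfloor,\quad\Lambda=2^k,\quad\ell=\Big\lfloor\frac N{6\cdot16^k}\Big\rfloor,\quad M=d\ell,\quad\kappa=\frac\lambda{64kL}.$$
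If $\ell<4$, then $N$ is bounded by an absolute constant and Theorem 13 follows from Theorem 10. So assume $\ell\ge4$. The definitions and $\tau\ge dN^3$ give
$$\ell\le\Lambda^k\le N,\qquad\alpha\Lambda^k\le1,\qquad\alpha M\ell^2\le1.\tag{7}$$

Use $M$ observations, with the features of Lemma 14. Let $\sigma$ consist of signs $\sigma_{ia}$, for *levels* $i=1,\dots,k$ and $a=1,\dots,4$. Thus $|\Sigma|=16^k$. At each step, draw an independent $g\in\{0,\dots,k+1\}$ with
$$\Pr(g\le i)=\alpha\Lambda^i\qquad(0\le i\le k).$$
The step is a read if $g=0$. At the end of the step, all signs at levels $i\ge g$ are redrawn independently and uniformly.

Let $w_a(y)$, for $a\le4$ and $y\le M$, be independent standard Cauchy variables. They are drawn once, as parameters of the POMDP. Define
$$W_\sigma(y)=\kappa\sum_{i,a}\sigma_{ia}w_a(y),\qquad\bar W(y)=\kappa k\sum_a|w_a(y)|.$$

Cutting a cycle after every step with $g\le i$ divides it into *pieces* of level $i$. The pieces form a tree of depth $k$, whose root is the whole cycle. Pieces of different levels count as different nodes, even if they contain the same steps.

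For a piece $J$, let $F_J(y)$ be the sum of $U_s$ over its ordinary steps with $Y_s=y$. Write $F$ for this vector at the root. Given the tree, the signs used on different pieces are independent. Averaging over them in (6) gives
$$A=\Big(\prod_{s=1}^T\rho(Y_s)\Big)\sin\Big(\lambda\sum_yF(y)f_j(y)\Big)\,\mathbf E_{\rm tree}\Phi,\qquad\Phi=\prod_J\prod_{a=1}^4\cos\big(\kappa\langle w_a,F_J\rangle\big).\tag{8}$$
Here $J$ runs over the pieces of levels $1,\dots,k$, and $\mathbf E_{\rm tree}$ averages over the tree given $T$.

Let $\Gamma$ be the larger of the greatest number of children of a node and the greatest value of $\kappa|J|$ at a leaf. It depends only on the tree. The next lemma shows that large perturbations are damped, however they are arranged in time.

**Lemma 15.** *For every tree and every sequence of observations and controls,*
$$\kappa^2\|F\|_1^2\;\mathbf E_w\Phi^2\le\Gamma^2.$$
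*Furthermore, $\mathbf E\Gamma^2\le8k^2\Lambda^3$.*

*Proof.* Give each piece the weight $x_J=\kappa\|F_J\|_1$. Call a piece other than the root *heavy* if $x_J\ge1$, and let $H$ be the number of heavy pieces.

A node's weight is at most the sum of its children's weights. Replace the root by its children, and continue replacing heavy internal nodes by their children. Each replacement introduces at most $\Gamma$ nodes of weight less than one, and each heavy leaf has weight at most $\Gamma$. Hence
$$\kappa\|F\|_1\le\Gamma(H+1).\tag{9}$$

The variable $\Theta_J=\kappa\langle w_a,F_J\rangle$ is Cauchy with scale $x_J$, so $\mathbf Ee^{\mathrm it\Theta_J}=e^{-|t|x_J}$. If $J$ is heavy, then $H\ge1$ and
$$\mathbf E\cos^{2H}\Theta_J=4^{-H}\sum_{b=-H}^H\binom{2H}{H+b}e^{-2|b|x_J}\le\frac{\coth1}{\sqrt{3H+1}}\le\frac1{\sqrt{H+1}},$$
using $4^{-H}\binom{2H}H\le(3H+1)^{-1/2}$. Hölder's inequality over the heavy pieces gives $\mathbf E\prod_J\cos^2\Theta_J\le(H+1)^{-1/2}$, which also holds when $H=0$. The four vectors $w_a$ are independent, so $\mathbf E_w\Phi^2\le(H+1)^{-2}$. With (9), this proves the first claim.

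For the second claim, a cycle has on average $\Lambda^i$ pieces of level $i$. The number of children of an internal piece is geometric with mean $\Lambda$. The length of a leaf is geometric with mean $1/(\alpha\Lambda^k)$, which is at most $1/\kappa$ by (7). A geometric variable on $\{1,2,\dots\}$ with mean $m$ has $q$th moment at most $q!\,m^q$. Bounding the maximum by a sum, and applying Wald's identity at each level,
$$\mathbf E\Gamma^{2k}\le\sum_{i=0}^k\Lambda^i(2k)!\,\Lambda^{2k}\le2(2k)!\,\Lambda^{3k}.$$
Now take $k$th roots and use Jensen's inequality. □

*Proof (of Theorem 13).* Let $\mathcal G$ be the event $\sum_{a,y}|w_a(y)|\le16ML$. The probability that some $|w_a(y)|$ exceeds $16M$ is at most $1/(2\pi)$. Each truncated mean is
$$\mathbf E\big[|w|\,1\{|w|\le16M\}\big]=\pi^{-1}\ln(1+256M^2)\le L.$$
Markov's inequality gives $\Pr(\mathcal G)\ge1-1/(2\pi)-1/4\ge1/2$.

On $\mathcal G$, we have $\mathbf E_y\bar W\le16\kappa kL=\lambda/4$. It follows from (7) that $\max\bar W\le M\lambda/4\le1/(2\ell)$, so (3) holds. Choose $j$ uniformly and $w$ conditioned on $\mathcal G$. The conditioning at most doubles the expectation of a nonnegative function of $w$.

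Fix the data in a cycle. By (8), Jensen's inequality, and Lemmas 14 and 15,
$$\mathbf E_{j,w\mid\mathcal G}A^2\le\frac{2\lambda^2}d\Big\|\sum_yF(y)f(y)\Big\|_2^2\,\mathbf E_{\rm tree}\mathbf E_w\Phi^2\le\frac{8L}d\Big(\frac{\lambda^2}{\kappa^2}\mathbf E_{\rm tree}\Gamma^2+\lambda^2d^2\|F\|_\infty^2\Big).$$

Whatever the agent does, $|F(y)|$ is at most the number of ordinary steps in the cycle with observation $y$. That number is at least $t$ with probability at most $(1+\alpha M)^{-t}\le e^{-\alpha Mt/2}$, since $\alpha M\le1$. A union bound and integration give
$$\mathbf E\|F\|_\infty^2=O\big(L^2/(\alpha M)^2\big).$$

We have $\lambda d=\alpha M/4$ and $\lambda/\kappa=64kL$. So the hypothesis of Lemma 12 holds, for agents with unrestricted controls, with
$$I=O\big(k^4\Lambda^3L^3/d\big).$$
Since $\ell\ge N/(12\cdot16^k)$,
$$n_{\rm exp}=\Omega\Big(\frac{dN^2\tau}{\epsilon^2\,k^4\,2^{11k}L^3}\Big).$$
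Finally, $k=O(\sqrt{\ln N})$ and $L=O(\ln N\cdot\ln2d)$. □

Notice that some lower bound on $\tau$ is necessary in Theorem 13, since Proposition 6 gives a smaller cost when $\tau$ is well below $dN^2$. We do not know whether the condition $\tau\ge dN^3$ can be weakened to $\tau\ge dN^2$.
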